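\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\QED}{\hfill $\Box$}
\newcommand{\e}{\varepsilon}

\title[Affine connections without conjugate points]{Affine connections without conjugate points on closed orientable three-manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

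\begin{document}

\begin{abstract}
We ask which closed manifolds carry a spray, in particular an affine connection, without conjugate points. For Riemannian and Finsler sprays such a manifold is aspherical, by the Cartan--Hadamard theorem. The main result says that every closed orientable 3-manifold, including $S^3$, carries a torsion-free affine connection such that neither it nor any $C^1$-close spray has conjugate points. The connection is geodesically incomplete, but a change of parametrization turns it into a complete reversible spray with the same property. The proof combines a Lyapunov form for the non-symmetric Jacobi equation with total foliations and their approximation by contact structures. We also construct complete affine connections without conjugate points on all closed manifolds with a fixed point free circle action, such as the odd-dimensional spheres, and we give a proof that for sprays on closed surfaces asphericity remains necessary.
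\end{abstract}

\maketitle

\section{Introduction}
This paper concerns \emph{sprays} on a closed manifold $N$, that is, systems $\ddot x=F(x,\dot x)$ with $F$ positively homogeneous of degree two in $\dot x$. Geodesic equations of Finsler metrics and of affine connections are the basic examples. A spray $X$ and the vertical distribution $\VV$ of $TN$ form a dynamic pair in the sense of Jakubczyk and Kry\'nski \cite{JK1,JK2}. Thus a spray has a curvature operator $K$, Jacobi fields and conjugate points, although there is no metric and $K$ need not be symmetric.

In \cite{JK2} the conjugate point estimates behind the Cartan--Hadamard and Bonnet--Myers theorems are extended to dynamic pairs. The second one needs $K$ to be symmetric, and \cite[Example 5.4]{JK2} shows why: a small skew-symmetric perturbation of $K=I$ in rank two removes all conjugate points from a given segment. These results concern one trajectory. The two classical theorems owe their importance to their topological consequences. In particular, a closed Riemannian or Finsler manifold without conjugate points is covered by a Euclidean space, hence aspherical (see \cite{BCS}). The example just mentioned suggests a global question. \emph{Does the topology of $N$ still force conjugate points when the equations are not variational, or can they be removed from all geodesics at once?}

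Our goal is to answer this question for closed orientable 3-manifolds. We prove that there is no topological obstruction. Each such manifold carries an affine connection without conjugate points, and the property survives all $C^1$-small perturbations in the class of sprays. The connection is incomplete, but its geodesics have infinite length, and parametrizing them with constant speed gives a complete spray, again stably without conjugate points. In arbitrary dimension we obtain complete affine connections without conjugate points on closed manifolds with a fixed point free circle action; here stability is not claimed. This gives simply connected examples in dimension $3$ and in every dimension $\ge5$. Dimension three is the first one in which such things happen, since every spray on $S^2$ or $\R P^2$ has conjugate points.

Earlier versions of the Cartan--Hadamard theorem for connections and sprays assume additional global properties, such as pseudoconvexity and disprisonment or a path-lifting property of the exponential map \cite{CFH,DP}. It is classical that some assumption is needed, because the Hopf manifolds $S^{m-1}\times S^1$ carry incomplete flat connections. However, a closed flat affine manifold has infinite fundamental group. Non-flat tori without conjugate points are known for affine connections \cite{Kikkawa}, Lorentzian metrics \cite{BM} and thermostats \cite{EM}. Connections with definite Ricci curvature on tori and on parallelizable manifolds were constructed by O.~Kobayashi \cite{Kobayashi}. Negative Ricci curvature does not exclude conjugate points; in fact, they can occur when $K$ is arbitrarily close to the curvature operator of hyperbolic space (Example \ref{ex-left}). We know of no earlier example of a spray without conjugate points on a closed simply connected manifold. The statement about $S^2$ appears, for thermostats, in \cite[Section 1.1]{EM}, with the explanation that the exponential map cannot be a covering. The exponential map of a spray without conjugate points need not be a covering, as our examples show, so we include a different argument.

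The construction in dimension three starts from the projectively flat connection on $\R^3$ whose geodesics are the straight segments of a tetrahedron, written in logarithmic coordinates. We transplant it to $N$, at a very small scale, by means of a frame. The model has a quadratic form on Jacobi fields which is monotone, and strictly so except in three directions. Consequently, everything depends on the linearized flows of the three vector fields of the frame. We find a frame for which all three flows have invariant cones in the required position, using Hardorp's theorem on total foliations \cite{Hardorp} and the Eliashberg--Thurston approximation theorem \cite{ET}.

Section \ref{s-sprays} collects the facts on sprays which we need. Theorems \ref{thm1} and \ref{thm2}, on dimensions three and two, are stated in Section \ref{ss-results}. Lyapunov forms and the model are discussed in Sections \ref{ss-Lyapunov} and \ref{ss-model}, and the proofs are given in Section \ref{ss-proofs}. Section \ref{s-complete} treats complete connections. Section \ref{s-examples} contains examples, among them mechanical control systems.

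\section{Sprays, conjugate points and curvature}\label{s-sprays}
The material of this section is standard. We use the terminology of \cite{JK2}. Manifolds are connected, and all data are $C^\infty$-smooth unless stated otherwise.

\subsection{Sprays as dynamic pairs}
Let $N$ be a closed manifold and let $\pi\colon M\to N$ be its tangent bundle with the zero section removed. We denote by $\VV=\ker\pi_*$ the vertical distribution and by $Z\in\VV$ the generator of the dilations $v\mapsto e^sv$. A \emph{spray} is a vector field $X$ on $M$ such that
\[
\pi_*X(v)=v,\qquad [Z,X]=X.
\]
Its trajectories are the velocity curves of solutions of a system $\ddot x=F(x,\dot x)$, and these solutions are called \emph{geodesics}. Since $X\ne0$ and $\VV+[X,\VV]=TM$, the pair $(X,\VV)$ is a regular dynamic pair.

A spray is \emph{complete} if its geodesics are defined on $\R$, \emph{reversible} if $F$ is even in $\dot x$, and \emph{affine} if $F$ is a quadratic form in $\dot x$. Affine sprays are exactly the geodesic sprays of torsion-free affine connections. By homogeneity a spray is determined by its values along the unit sphere bundle of a Riemannian metric. The $C^1$-topology on sprays refers to this compact set.

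A \emph{reparametrization} of $X$ is a spray $X+PZ$, where the function $P$ is positively homogeneous of degree one. Given a Riemannian metric, the choice $P=-X(|v|)/|v|$ yields the reparametrization with constant speed, which is complete. Along a geodesic of $X$ the derivative of $\log|v|$ with respect to arc length is bounded. Hence every maximal geodesic has infinite length in both directions, and a reparametrization does not change the maximal geodesics as oriented paths.

\subsection{Conjugate points}
A \emph{Jacobi field} along a trajectory of $X$ is a vector field of the form $J(t)=\exp(tX)_*J(0)$.

\begin{definition}
A time $t^*>0$ is \emph{conjugate} along a trajectory of $X$ if there is a nonzero Jacobi field with $J(0)\in\VV$ and $J(t^*)\in\VV$. The spray has \emph{no conjugate points} if no trajectory has a conjugate time.
\end{definition}

Equivalently, each exponential map $\exp_x$ is a local diffeomorphism at all nonzero vectors of its domain. Denote
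\[
\PP=\spn\{X,Z\}.
\]
This distribution is integrable and invariant under the flow of $X$. The following fact is well known, cf.\ \cite{HM}.

\begin{proposition}\label{p-projective}
A time $t^*>0$ is conjugate if and only if there is a Jacobi field $J$, not contained in $\PP$, such that $J(0)$ and $J(t^*)$ belong to $\VV+\PP$. Consequently, reparametrizations preserve the absence of conjugate points.
\end{proposition}

\paragraph{\bf Proof.}
The Jacobi fields contained in $\PP$ are the constant linear combinations of $X$ and $Z+tX$. None of them, except zero, is vertical at two different times. If $J(0)$ and $J(t^*)$ lie in $\VV+\PP=\VV\oplus\R X$, then subtracting a suitable combination makes both vertical. This proves the first assertion. The flow of $X$ acts on $TM/\PP$ by the linear holonomy of $\PP$, and $\PP$ is the same for all reparametrizations. This gives the second one.
\QED

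\subsection{Curvature operator}
Choose any frame of $TN$ along a geodesic. The components $y$ of the projections $\pi_*J$ of Jacobi fields satisfy a linear equation $\ddot y=B\dot y+Gy$. It can be written in exactly one way as $D_X^2y+Ky=0$ with a covariant derivative $D_X$, namely
\begin{equation}\label{eq-K}
D_X=\frac{d}{dt}-\frac12B,\qquad K=-G+\frac12\dot B-\frac14B^2.
\end{equation}
This is the Jacobi equation of the pair $(X,\VV)$, and $K$ is the matrix of its \emph{curvature operator} $K_v$, acting on $\VV(v)\simeq T_{\pi(v)}N$ (see \cite[Sections 2.3 and 3.2]{JK2}). For an affine spray $K_vy=R(y,v)v$, where $R$ is the curvature tensor.

\section{Absence of conjugate points and Lyapunov forms}\label{s-main}
We first state the results in dimensions three and two. Then we give a criterion for stable absence of conjugate points and study the model to which it will be applied.

\subsection{Main results}\label{ss-results}

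\begin{theorem}\label{thm1}
Let $N$ be a closed orientable 3-manifold and let $\delta>0$. There exist an affine spray $X$ and a Riemannian metric $g$ on $N$ with the following properties.

(i) No spray in some $C^1$-neighbourhood of $X$ has conjugate points.

(ii) The reparametrization of $X$ with constant $g$-speed is a complete reversible spray, and it also has property (i).

(iii) The curvature operator of $X$ satisfies, in the norm of $g$,
\[
\big|K_vy+g(v,v)y-g(v,y)v\big|\le\delta\,|v|^2|y|.
\]
\end{theorem}

\begin{remark}
In particular, the torsion-free connections without conjugate points form a set with nonempty $C^1$-interior on $S^3$, on $S^2\times S^1$, and on any connected sum of closed orientable 3-manifolds. Statement (iii) says that $K$ is close to the curvature operator of hyperbolic space. The metric $g$ is not invariant under $D_X$, so the Cartan--Hadamard type estimate \cite[Theorem 3.3]{JK2} does not apply to it.
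\end{remark}

In dimension two the classical obstruction survives.

\begin{theorem}\label{thm2}
A closed surface carries a spray without conjugate points if and only if it is different from $S^2$ and $\R P^2$.
\end{theorem}

\begin{remark}
The affine sprays constructed for Theorem \ref{thm1} are incomplete. We do not know whether a spray with property (i) can always be chosen both affine and complete. We also leave open the existence of sprays without conjugate points on general non-orientable 3-manifolds and on the spheres $S^{2k}$, $k\ge2$.
\end{remark}

\subsection{Lyapunov forms}\label{ss-Lyapunov}
Monotone quadratic forms are a standard tool in hyperbolic dynamics \cite{Lewowicz,Wojtkowski}. For thermostats on surfaces they are used to exclude conjugate points in \cite{EM}. We need the following version.

\begin{definition}\label{d-Lyapunov}
A \emph{Lyapunov form} of a spray $X$ is a field $q$ of quadratic forms on $TM$, homogeneous in the sense that $L_Zq=kq$ for a constant $k$, such that:

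(L1) $\PP$ is contained in the kernel of $q$, and $q(J)=0$ for $J\in\VV$;

(L2) for some function $\mu$ on $M$, positively homogeneous of degree one, the form $L_Xq-\mu q$ is positive definite on $TM/\PP$.
\end{definition}

Here $L$ denotes the Lie derivative, so $(L_Xq)(J)=\frac{d}{dt}q(J)$ for a Jacobi field $J$. As $\PP$ is invariant, it lies in the kernel of $L_Xq$ as well.

\begin{proposition}\label{p-Lyapunov}
A spray which has a Lyapunov form has no conjugate points. The set of sprays on $N$ which have a Lyapunov form is $C^1$-open and invariant under reparametrizations.
\end{proposition}

\paragraph{\bf Proof.}
Let $J$ be a Jacobi field not contained in $\PP$, with $J(0)\in\VV+\PP$. The function $\varphi=q(J)$ satisfies $\varphi(0)=0$ and $\dot\varphi>\mu\varphi$. Thus $\varphi(t)>0$, and so $J(t)\notin\VV+\PP$, for $t>0$. By Proposition \ref{p-projective} there are no conjugate points.

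Since $Z$ lies in the kernel of $q$, we have $L_{X+PZ}\,q=L_Xq+kPq$. Hence $q$ is also a Lyapunov form of $X+PZ$, with $\mu+kP$ in place of $\mu$.

To prove openness fix a Riemannian metric $g$ and put $\theta(J)=g(v,\pi_*J)/g(v,v)$ for $J\in T_vM$. The form $\theta$ vanishes on $\VV$ and equals $1$ on every spray. For a spray $\tilde X$ define
\[
\tilde q(J)=q\big(J-\theta(J)(\tilde X-X)\big).
\]
The linear map in the argument commutes with dilations, is the identity on $\VV$, and sends $\tilde X$ to $X$. So $\tilde q$ is homogeneous and satisfies (L1) for $\tilde X$. It suffices to check (L2) over the unit sphere bundle, on a fixed complement of $\R Z$ in $\ker\theta$. The form $L_{\tilde X}\tilde q-\mu\tilde q$ depends continuously on the 1-jet of $\tilde X$. By compactness it is positive definite there if $\tilde X$ is $C^1$-close to $X$.
\QED

\subsection{The model}\label{ss-model}
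We use the standard scalar and vector products and the standard basis $e_1,e_2,e_3$ of $\R^3$. For $v\ne0$ put
\[
C=C_v=\begin{pmatrix}0&v_3&v_2\\ v_3&0&v_1\\ v_2&v_1&0\end{pmatrix},\qquad
f=f(v)=Cv=2\begin{pmatrix}v_2v_3\\ v_3v_1\\ v_1v_2\end{pmatrix},\qquad
\tau=\frac{\la f,v\ra}{|v|^2}=\frac{6v_1v_2v_3}{|v|^2}.
\]
The model is the affine spray $\ddot x=f(\dot x)$ on $\R^3$. It is a classical object: up to scale, it comes from the Blaschke connection of the affine sphere $x_0x_1x_2x_3=1$, see \cite{Calabi}. We only need two identities,
\begin{equation}\label{eq-identities}
C_f-C^2=vv^T-|v|^2I,\qquad Cu\times y+u\times Cy=-C(u\times y).
\end{equation}
The first is checked by multiplying matrices. The second holds for every symmetric matrix with zero trace.

The derivative of $f$ is $2C$. Thus the velocity $v$ and a Jacobi field $(y,w)$ of the model evolve by
\begin{equation}\label{eq-model}
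v'=f,\qquad y'=w,\qquad w'=2Cw.
\end{equation}
Until the end of the proof of Theorem \ref{thm1}, and in the proofs of its lemmas, a prime denotes the derivative along \eqref{eq-model}. Define
\begin{equation}\label{eq-abd}
a=v\times y,\qquad b=v\times(w-Cy),\qquad d=b-Ca=f\times y+v\times w.
\end{equation}
The map $(y,w)\mapsto(a,b)$ is onto $v^\perp\oplus v^\perp$, and its kernel is spanned by $(v,f)$ and $(0,v)$, that is, by $X$ and $Z$. For vertical vectors we have $a=0$. Finally, let
\[
q_0=\la a,b\ra,\qquad \nu=|d|^2+|f|^2|a|^2.
\]

\begin{proposition}\label{p-model}
We have
\begin{equation}\label{eq-derivatives}
a'=d,\qquad b'=|v|^2a-Cb,\qquad d'=-2Cd-2C_fa.
\end{equation}
Moreover, at points with $|v|=1$,
\begin{equation}\label{eq-q0}
q_0'-\tau q_0\ge\tfrac14\,\nu.
\end{equation}
\end{proposition}

\paragraph{\bf Proof.}
Put $p=w-Cy$. Since $C'=C_f$, we have
\[
v'=Cv,\qquad y'=Cy+p,\qquad p'=Cp+(C^2-C_f)y.
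\]
By \eqref{eq-identities} this gives $a'=b-Ca$ and $b'=|v|^2a-Cb$. As $a\perp v$, we also have $C^2a=C_fa+|v|^2a$. Therefore
\[
d'=|v|^2a-C(d+Ca)-C_fa-Cd=-2Cd-2C_fa.
\]

Now let $|v|=1$. The compression of $C$ to the plane $v^\perp$ has trace $-\tau$. Denote its trace-free part by $S$, so that
\begin{equation}\label{eq-S}
Ca=Sa-\tfrac12\tau a+\la f,a\ra v,\qquad a\in v^\perp.
\end{equation}
The operator $S$ is symmetric and $S^2=\rho^2I$ for some $\rho\ge0$. The component of $f$ in $v^\perp$ has squared length $|f|^2-\tau^2$. Computing $\tr C^2=2$ in the splitting $v^\perp\oplus\R v$ we get
\[
2=2\rho^2+\tfrac12\tau^2+2(|f|^2-\tau^2)+\tau^2.
\]
Hence $1-\rho^2=|f|^2-\frac14\tau^2\ge\frac34|f|^2$. From \eqref{eq-derivatives} and \eqref{eq-S} we obtain
\[
q_0'-\tau q_0=|a|^2+|b|^2-2\la Sa,b\ra=|b-Sa|^2+(1-\rho^2)|a|^2\ge|b-Sa|^2+\tfrac34|f|^2|a|^2.
\]
Formula \eqref{eq-S} also gives $|Ca-Sa|^2\le(\frac14\tau^2+|f|^2-\tau^2)|a|^2\le|f|^2|a|^2$. Thus $\nu\le2|b-Sa|^2+3|f|^2|a|^2$, and \eqref{eq-q0} follows.
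\QED\medskip

If $|v|=1$ and $(a,b)\ne0$, then $\nu$ vanishes only when $v=\pm e_k$ for some $k$ and $d=0$. We will have to modify $q_0$ on this set without destroying \eqref{eq-q0}. For $v_3\ne0$ define vectors in $\R^2$ by
\[
z=\frac{1}{v_3}(a_2,-a_1),\qquad \zeta=\frac{1}{2v_3^2}(d_1,-d_2).
\]
Note that $z=(y_1,y_2)$ if $v=\pm e_3$. Fix a smooth function $\chi$ on $[0,1]$ which vanishes on $[0,\frac34]$ and equals $1$ on $[\frac45,1]$. Given a quadratic form $R$ on $\R^2$, put
\begin{equation}\label{eq-r}
r_3[R]=\chi\big(|v_3|/|v|\big)\,v_3^3\,\big(R(z+\zeta)-R(\zeta)\big).
\end{equation}
Cyclic permutations of the coordinates preserve the model and the vector product. We use them to define $r_1[R]$ and $r_2[R]$. Like $q_0$, each $r_k[R]$ is a quadratic form in $(a,b)$ which vanishes for $a=0$ and is multiplied by $\lambda^3$ under $(v,y,w)\mapsto(\lambda v,y,\lambda w)$, $\lambda>0$. We write $\|R\|=\max_{|z|=1}|R(z)|$.

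\begin{lemma}\label{lem-correction}
There is a constant $\kappa>0$ such that, for all $R$ and $k$, at points with $|v|=1$,
\[
\big|r_k[R]'-\tau\,r_k[R]\big|\le\kappa\,\|R\|\,\nu.
\]
\end{lemma}

The proof is given in the next subsection.

\subsection{Proofs}\label{ss-proofs}
The topology of $N$ enters the proof of Theorem \ref{thm1} only through the following lemma.

\begin{lemma}\label{lem-frame}
Let $N$ be a closed orientable 3-manifold and $\eta>0$. There exist a frame $E_1,E_2,E_3$, fields of quadratic forms $h_1,h_2,h_3$ on $TN$, and functions $\mu_1,\mu_2,\mu_3$ on $N$ such that, for each cyclic permutation $(i,j,k)$ of $(1,2,3)$:

(i) $E_k$ lies in the kernel of $h_k$, and $L_{E_k}h_k-\mu_kh_k$ is positive definite on $TN/\R E_k$;

(ii) $h_k(z_1E_i+z_2E_j)=-2z_1z_2+R_k(z)$, where $\|R_k\|\le\eta$ at every point of $N$.
\end{lemma}

We first deduce the theorem and then prove the two lemmas.
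\medskip

\paragraph{\bf Proof of Theorem \ref{thm1}.}
Apply Lemma \ref{lem-frame} with $\eta=1/(24\kappa)$. From now on the frame is fixed. For $y,v\in\R^3$ write $E_v=\sum v_kE_k$ and define $c(y,v)\in\R^3$, depending on $x\in N$, by $[E_y,E_v]=E_{c(y,v)}$.

For $\e>0$ we identify $(x,v)\in N\times(\R^3\setminus0)$ with $\e E_v(x)\in M$. Let $X_\e$ be the spray
\begin{equation}\label{eq-spray}
\dot x=\e E_v(x),\qquad \dot v=f(v),
\end{equation}
and let $g$ be the metric in which the frame $\e E_1,\e E_2,\e E_3$ is orthonormal. The spray is affine because $f$ is quadratic. We write vectors tangent to $M$ as $(\e E_y,w)$. Then $X_\e$ and $Z$ correspond to $(y,w)=(v,f)$ and $(0,v)$, and $\VV=\{y=0\}$. For a family of solutions of \eqref{eq-spray} with $\partial_sx=\e E_y$ and $\partial_sv=w$, the equality of mixed derivatives gives the equations of Jacobi fields:
\begin{equation}\label{eq-Jacobi}
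\dot y=w+\e\,c(y,v),\qquad \dot w=2Cw.
\end{equation}
Thus the derivative of a function $\varphi(x,v,y,w)$ along \eqref{eq-spray}, \eqref{eq-Jacobi} equals $\varphi'+\e Y\varphi$. Here the prime is taken with $x$ frozen, and $Y$ is the vector field
\begin{equation}\label{eq-Y}
\dot x=E_v,\qquad \dot v=0,\qquad \dot y=c(y,v),\qquad \dot w=0.
\end{equation}

Define
\[
q=q_0+\sum_{k=1}^3r_k[R_k(x)],\qquad \mu=\tau+\e\sum_{k=1}^3\mu_k(x)v_k.
\]
The form $q$ is homogeneous and satisfies (L1). We have
\[
L_{X_\e}q-\mu q=\EE_0+\e\EE_1,\qquad \EE_0=q'-\tau q,\qquad \EE_1=Yq-\sum_k\mu_kv_k\,q.
\]
As functions of $(x,v,y,w)$, the forms $\EE_0$ and $\EE_1$ do not depend on $\e$. Their combination $\EE_0+\e\EE_1$ is a quadratic form in $(a,b)$ for every $\e>0$, hence so is each of them. We consider them on the compact set
\[
\Omega=\{(x,v,a,b):\ |v|=1,\ \ a,b\perp v,\ \ |a|^2+|b|^2=1\}.
\]
Proposition \ref{p-model} and Lemma \ref{lem-correction} give
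\[
\EE_0\ge\big(\tfrac14-3\kappa\eta\big)\nu=\tfrac18\nu.
\]
So $\EE_0\ge0$ on $\Omega$, and $\EE_0$ can vanish only where $v=\pm e_k$ and $d=0$. At such points $a\ne0$.

We claim that $\EE_1>0$ at these points. By cyclic symmetry it is enough to consider $v=\pm e_3$. There $f=0$ and $d=v\times w$. Hence $Y$ is tangent to the submanifold $\{v=\pm e_3,\ d=0\}$, and $Yq$ can be computed from the restriction of $q$ to it. On this submanifold $b=Ca$, $\zeta=0$, $z=(y_1,y_2)$, and the terms $r_1$, $r_2$ vanish. Therefore
\[
q=2v_3a_1a_2+v_3^3R_3(z)=v_3^3\big(-2y_1y_2+R_3(y_1,y_2)\big)=v_3^3\,h_3(E_y).
\]
Equations \eqref{eq-Y} say that the vector $E_y$ is transported by the flow of $v_3E_3$. Since $v_3^4=1$, we obtain
\[
\EE_1=(L_{E_3}h_3-\mu_3h_3)(E_y).
\]
This is positive by Lemma \ref{lem-frame}, because $a\ne0$ means that $E_y\notin\R E_3$. The claim is proved.

On the compact subset of $\Omega$ where $\EE_1\le0$ the function $\EE_0$ is now bounded below by a positive constant. It follows that $\EE_0+\e\EE_1>0$ on all of $\Omega$ for small $\e>0$. By homogeneity, $q$ is then a Lyapunov form of $X_\e$, and Proposition \ref{p-Lyapunov} gives (i).

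The reparametrization with constant speed is $X_\e-\tau Z$. It is complete, and it is reversible because $f-\tau v$ is even in $v$. Thus the same proposition gives (ii).

Finally, put $A=c(\cdot,v)$. Eliminating $w$ from \eqref{eq-Jacobi} we get
\[
\ddot y=(2C+\e A)\dot y+\e(\dot A-2CA)y.
\]
Here $A=O(|v|)$ and $\dot A=O(|v|^2)$, uniformly in $x\in N$ and $\e\le1$. By \eqref{eq-K} and \eqref{eq-identities},
\begin{equation}\label{eq-Keps}
K=C_f-C^2+O(\e|v|^2)=vv^T-|v|^2I+O(\e|v|^2).
\end{equation}
So (iii) holds for small $\e$.
\QED\medskip

\paragraph{\bf Proof of Lemma \ref{lem-correction}.}
We may assume that $k=3$, $\|R\|=1$ and $|v_3|\ge\frac34$. Write $r=r_3[R]$ and $n=|a|+|d|$. All constants implicit in $O(\cdot)$ below depend only on $\chi$. Since $|f|$ is bounded for $|v|=1$, we have
\begin{equation}\label{eq-nu}
|f|^2n^2+|d|^2=O(\nu).
\end{equation}
If $\frac34\le|v_3|\le\frac45$, then $|f|\ge2|v_3|\sqrt{1-v_3^2}\ge\frac9{10}$. In this case $r'-\tau r=O(n^2)=O(\nu)$.

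Let $|v_3|>\frac45$, so that the cut-off factor is locally equal to $1$. Then $v_1$ and $v_2$ are $O(|f|)$, whence
\[
v_3'=f_3=O(|f|^2),\qquad \tau=O(|f|^2).
\]
The relations $\la v,a\ra=0$ and $\la v,d\ra=-\la f,a\ra$ show that $a_3$ and $d_3$ are $O(|f|n)$. By \eqref{eq-derivatives},
\begin{align*}
d_1'&=-2(v_3d_2+v_2d_3+f_3a_2+f_2a_3)=-2v_3d_2+O(|f|^2n),\\
d_2'&=-2(v_3d_1+v_1d_3+f_3a_1+f_1a_3)=-2v_3d_1+O(|f|^2n).
\end{align*}
Together with $a'=d$ this gives
\[
z'=\frac1{v_3}(d_2,-d_1)+O(|f|^2n),\qquad \zeta'=-\frac1{v_3}(d_2,-d_1)+O(|f|^2n).
\]
The leading terms cancel in $(z+\zeta)'$. As $z+\zeta=O(n)$ and $\zeta=O(|d|)$, we get
\[
R(z+\zeta)'=O(|f|^2n^2),\qquad R(\zeta)'=O(|d|^2+|f|^2n^2).
\]
The remaining terms of $r'-\tau r$ contain the factor $v_3'$ or $\tau$, so they are $O(|f|^2n^2)$. The lemma follows from \eqref{eq-nu}.
\QED\medskip

\paragraph{\bf Proof of Lemma \ref{lem-frame}.}
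We use two known theorems.

(H) Every closed oriented 3-manifold carries a \emph{total foliation}, that is, three smooth transversely oriented foliations of codimension one whose tangent planes have zero intersection at each point (Hardorp \cite{Hardorp}; see also \cite[Theorem 1.1]{ADN}).

(ET) A smooth transversely oriented foliation of codimension one on a closed oriented 3-manifold, other than the foliation of $S^2\times S^1$ by spheres, can be $C^0$-approximated, as a plane field, both by positive and by negative contact structures (Eliashberg and Thurston \cite[Theorem 2.4.1]{ET}).

They are combined in \cite{ADN} to obtain a transverse pair of contact structures of opposite signs. The relation of such pairs to invariant cones is due to Mitsumatsu \cite{Mitsumatsu} and to \cite{ET}. We need three pairs in a compatible position.

By (H) there is a coframe $\omega_1,\omega_2,\omega_3$ with integrable kernels. Orient $N$ by $\omega_1\wedge\omega_2\wedge\omega_3$. Each leaf of the three foliations has a nowhere vanishing tangent vector field, so it is not a sphere. By (ET) there are six 1-forms $\omega_i^\pm$, with $\omega_i^\pm$ as $C^0$-close to $\omega_i$ as we wish, such that
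\[
\omega_i^+\wedge d\omega_i^+>0,\qquad \omega_i^-\wedge d\omega_i^-<0.
\]
These inequalities are $C^1$-open, so the forms can be taken smooth. For a cyclic permutation $(i,j,k)$ put $\alpha=\omega_i^+$, $\beta=\omega_j^-$, and define $E_k$ and $h_k$ by
\[
\alpha(E_k)=\beta(E_k)=0,\qquad \omega_k(E_k)=1,\qquad h_k(\xi)=-2\alpha(\xi)\beta(\xi).
\]
As the approximation improves, $(E_1,E_2,E_3)$ converges uniformly to the frame dual to $(\omega_1,\omega_2,\omega_3)$. Hence we may assume that it is a frame, that (ii) holds, and that $\alpha\wedge\beta\wedge\omega_k>0$.

Clearly $E_k$ lies in the kernel of $h_k$. The forms $L_{E_k}\alpha=\iota_{E_k}d\alpha$ and $L_{E_k}\beta=\iota_{E_k}d\beta$ vanish on $E_k$, so
\[
L_{E_k}\alpha=m_{11}\alpha+m_{12}\beta,\qquad L_{E_k}\beta=m_{21}\alpha+m_{22}\beta
\]
with smooth coefficients. We have
\[
\iota_{E_k}(\alpha\wedge d\alpha)=-m_{12}\,\alpha\wedge\beta,\qquad
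\iota_{E_k}(\beta\wedge d\beta)=m_{21}\,\alpha\wedge\beta,\qquad
\iota_{E_k}(\alpha\wedge\beta\wedge\omega_k)=\alpha\wedge\beta.
\]
Thus $m_{12}<0$ and $m_{21}<0$. With $\mu_k=m_{11}+m_{22}$ we obtain
\[
L_{E_k}h_k-\mu_kh_k=-2m_{21}\alpha^2-2m_{12}\beta^2,
\]
which proves (i).
\QED\medskip

The next proof uses the limit solutions of the Riccati equation, as in E.~Hopf's argument \cite{Hopf} and in \cite{EM}. Building complete surfaces tangent to non-smooth invariant plane fields is an idea familiar from the work of Burago and Ivanov \cite{BI}.
\medskip

\paragraph{\bf Proof of Theorem \ref{thm2}.}
A closed surface other than $S^2$ and $\R P^2$ has a metric of nonpositive curvature. Since sprays lift to coverings, it remains to exclude $S^2$. Suppose that $X$ is a spray without conjugate points on $S^2$. By Proposition \ref{p-projective} we may assume that it has constant speed in the round metric.

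Let $\phi_t$ be the flow of $X$ on the unit tangent bundle $Q$. Let $V$ generate the rotations of the fibres of $Q$, and put $H=[V,X]$. The vectors $\pi_*X$, $\pi_*H$ are orthonormal. We declare the frame $X,H,V$ orthonormal and write $J=J_XX+J_HH+J_VV$. A Jacobi field satisfies $\dot J_H=J_V$ whenever $J_H=0$.

\smallskip
\emph{Step 1: an invariant cone.} Define
\[
\GG=\{J\in TQ:\ (\phi_{t*}J)_H>0\ \text{ for all }t\in\R\}.
\]
For $t\ne0$ let $u_t\colon Q\to\R$ be the slope $J_V/J_H$ of the vector field $J=\phi_{t*}V$. By Proposition \ref{p-projective}, at each point of $Q$ the lines in $TQ/\R X$ spanned by $\phi_{t*}V$, $t\in\R$, are pairwise distinct. In particular, $u_t$ is finite and smooth. Since $tu_t\to1$ as $t\to0$, it follows that $u_t$ decreases strictly in $t$ on each half-line, and that $u_{-s}<u_t$ for $s,t>0$. Consequently
\begin{equation}\label{eq-cone}
\GG=\{J:\ J_H>0,\ \ u_{-t}J_H\le J_V\le u_tJ_H\ \text{ for all }t>0\}.
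\end{equation}
Thus $\GG\cup\R X$ is closed. Taking $t=1$ we find a constant $L$ with $|J|\le L|\pi_*J|$ on this set.

\smallskip
\emph{Step 2: strips.} By a \emph{sheet} we mean a connected, simply connected Hausdorff surface $\Sigma$ with the following data. First, there is a local homeomorphism $p\colon\Sigma\to S^2$, by which we pull back the smooth structure and the round metric. Second, there is a complete unit vector field $U$ on $\Sigma$ whose trajectories project to geodesics of $X$, and for which the map $j=p_*U\colon\Sigma\to Q$ is locally $L$-Lipschitz. The flow $\psi_t$ of $U$ then satisfies $j\circ\psi_t=\phi_t\circ j$.

Given $\xi\in Q$, let $\ell(s)$ be the great circle with $\ell'(0)=\pi_*H(\xi)$. On a small interval $I$ around $0$ it has a Lipschitz lift $\sigma$ to $Q$ such that
\begin{equation}\label{eq-lift}
\sigma(0)=\xi,\qquad \sigma'\in\GG\ \text{ and }\ (\sigma')_H\ge\tfrac12\ \text{ almost everywhere}.
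\end{equation}
Indeed, the lifts through $\xi$ tangent to $\spn\{X,H+u_TV\}$, $T\ge1$, are uniformly Lipschitz. They satisfy $(\sigma')_H\ge\frac12$ on a common interval, as well as the inequalities in \eqref{eq-cone} for $t\le T$. These conditions are linear inequalities in $\sigma'$ with continuous coefficients. Hence they pass to a uniform limit along a sequence $T\to\infty$.

For any Lipschitz lift satisfying \eqref{eq-lift} put $p(s,t)=\pi\phi_t\sigma(s)$ on $I\times\R$. Then $\partial_tp=\pi_*X$ and, almost everywhere, $\partial_sp=\pi_*\phi_{t*}\sigma'$. The vectors $\sigma'$ lie in a compact subset of $\GG$, so $(\phi_{t*}\sigma')_H$ is locally bounded below by a positive constant. Therefore the generalized Jacobian of $p$ consists of invertible maps, and $p$ is locally bi-Lipschitz by Clarke's inverse function theorem \cite{Clarke}. Take $U=\partial_t$, so that $j(s,t)=\phi_t\sigma(s)$. By Step 1 the differential of $j$ has norm at most $L$ almost everywhere. Thus the strip $I\times\R$ is a sheet.

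\smallskip
\emph{Step 3: a metrically incomplete sheet is a proper open part of another sheet.} In an incomplete sheet $\Sigma$ there is a path $\gamma\colon[0,1)\to\Sigma$ of finite length without a limit. The path $j\circ\gamma$ has a limit $\xi\in Q$. Let $\ell$ be a short open arc of the great circle associated with $\xi$ in Step 2. Near $\xi$ there is a smooth function $T$ with $T(\xi)=0$ and $\pi\phi_{T(\xi')}\xi'\in\ell$. Apply $\psi_{T(j\gamma)}$ to the tail of $\gamma$. The resulting path lies in one component of $p^{-1}(\ell)$ and has no limit in $\Sigma$, while its image under $j$ tends to $\xi$.

This component is mapped by $p$ diffeomorphically onto an open subarc of $\ell$. The point $\ell(0)$ lies in the closure of the subarc but not in the subarc itself. We assume that the subarc is on the side $s>0$, the other case being symmetric. We obtain a lift $\tilde\ell\colon(0,s_1)\to\Sigma$ of $\ell$ which has no accumulation point as $s\to0$, and such that $\sigma=j\circ\tilde\ell$ tends to $\xi$. For small $s_1$ the arc $\tilde\ell$ is transversal to $U$.

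Consider the map
\[
\iota\colon(0,s_1)\times\R\to\Sigma,\qquad \iota(s,t)=\psi_t\tilde\ell(s).
\]
It is locally bi-Lipschitz, since $U$ is locally Lipschitz. At each $s$ where $\sigma$ is differentiable, the differential of $p\circ\iota=\pi\phi_t\sigma(s)$ is therefore invertible for all $t$. This means that $\sigma'(s)\in\GG$. Moreover, $\iota$ is injective. Indeed, $\Sigma$ is a plane, and by Poincar\'e--Bendixson theory a trajectory of a nonsingular flow in the plane crosses a transversal arc at most once.

Decrease $s_1$ if necessary and extend $\sigma$ to $I=(-s_1,s_1)$, using a lift from Step 2 for $s\le0$. Then \eqref{eq-lift} holds and $I\times\R$ is a sheet. Glue it to $\Sigma$ by the open embedding $\iota$. The result is Hausdorff: if $(s_k,t_k)\to(0,t)$ and $\iota(s_k,t_k)$ converged in $\Sigma$, then $\tilde\ell(s_k)$ would converge too. It is simply connected by van Kampen's theorem. So it is a sheet strictly larger than $\Sigma$.

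\smallskip
\emph{Step 4: conclusion.} The union of an increasing family of sheets is a sheet. Start from a strip and repeat Step 3 by transfinite induction, taking unions at limit ordinals. The process stops at a countable ordinal. Otherwise we would obtain a connected Riemannian surface with a strictly increasing $\omega_1$-sequence of open subsets, which contradicts second countability. Hence there is a metrically complete sheet. For this sheet the local isometry $p$ is a covering, and so a diffeomorphism onto $S^2$. Then $U$ is a continuous unit vector field on $S^2$, which is impossible.
\QED

\section{Complete connections}\label{s-complete}
In the presence of a symmetry one can have a spray which is both affine and complete, in any dimension.

\begin{theorem}\label{thm3}
Every closed manifold with a smooth circle action without fixed points carries a geodesically complete torsion-free affine connection without conjugate points.
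\end{theorem}

Let $E$ be the generator of the action and $\psi_t$ its flow. Take an invariant Riemannian metric and divide it by the squared length of $E$. We get a metric $g$ for which $E$ is a unit Killing field. Let $\nabla$ be its Levi-Civita connection. For a constant $\Lambda>0$ consider the affine spray
\begin{equation}\label{eq-Killing}
\nabla_{\dot x}\dot x=2g(E,\dot x)\nabla_{\dot x}E+\Lambda\big(|\dot x|^2E-g(E,\dot x)\dot x\big).
\end{equation}
We will show that it has the required properties for large $\Lambda$.

\begin{remark}
The last term of \eqref{eq-Killing} is the force of a Gaussian thermostat, cf.\ \cite{Wojtkowski}. On a product $B\times S^1$ the geodesics are, as paths, those of a Riemannian cone over $B$, taken modulo a dilation. Related cone connections on nontrivial circle bundles, including $S^3$, were constructed by Fox \cite{Fox} for other purposes.
\end{remark}

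\paragraph{\bf Proof of Theorem \ref{thm3}.}
We may assume that $\dim N\ge2$. The right-hand side of \eqref{eq-Killing} is orthogonal to $\dot x$. So the speed is constant and the spray is complete.

Let $\gamma(s)$ be a unit speed geodesic of $g$, orthogonal to $E$ at $s=0$, and hence for all $s$. Along the parametrized surface $(z,s)\mapsto\psi_z\gamma(s)$ the coordinate fields $E$ and $T=\partial_s$ are orthonormal and satisfy
\[
\nabla_EE=\nabla_TT=0,\qquad \nabla_ET=\nabla_TE.
\]
For $x(t)=\psi_{z(t)}\gamma(s(t))$ this gives $\nabla_{\dot x}\dot x=\ddot zE+\ddot sT+2\dot z\dot s\nabla_TE$. Thus $x(t)$ solves \eqref{eq-Killing} if
\begin{equation}\label{eq-plane}
\ddot z=\Lambda\dot s^2,\qquad \ddot s=-\Lambda\dot z\dot s.
\end{equation}
Every initial vector is tangent to such a surface. Therefore the exponential map of \eqref{eq-Killing} factors as
\[
\exp_x=\Psi_x\circ\Phi,\qquad \Psi_x(zE+h)=\psi_z(\exp^g_xh),\quad h\perp E.
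\]
Here $\Phi\colon T_xN\to T_xN$ is the exponential map, at the origin, of equation \eqref{eq-Killing} in the Euclidean space $T_xN$ with the constant field $E(x)$.

The differential of $\Psi_x$ at $0$ is the identity. By compactness there is $r>0$, independent of $x$, such that $\Psi_x$ is a local diffeomorphism at all points with $z=0$ and $|h|<r$. By equivariance the same is true for every $z$. It remains to prove that $\Phi$ is a local diffeomorphism with values in $\{|h|<\pi/\Lambda\}$, and to take $\Lambda\ge\pi/r$.

The map $\Phi$ preserves each plane $\Pi$ containing the axis $\R E$. Identify $\Pi$ with $\C$ by the coordinate $z+is$ and put $W=e^{\Lambda(z+is)}$. Equations \eqref{eq-plane} give $\ddot W=\Lambda\dot z\,\dot W$. Hence the solution starting from the origin with velocity $e^{i\varphi}$ satisfies
\[
W=1+\rho(t,\varphi)e^{i\varphi},\qquad \rho(0,\varphi)=0,\quad \partial_t\rho>0.
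\]
The Jacobian of $(t,\varphi)\mapsto W$ is $\rho\,\partial_t\rho$, which is positive for $t>0$. Since also $d\Phi(0)$ is the identity, $\Phi|_\Pi$ is a local diffeomorphism. Next, $\Lambda s$ is the continuous argument of a point which moves from $1$ along a ray without reaching $0$. Thus $|s|<\pi/\Lambda$, and $s\ne0$ if $t>0$ and $\sin\varphi\ne0$.

At a point of the axis, $d\Phi$ is injective on every plane $\Pi$, hence invertible. A point of $\Pi$ off the axis is mapped to a point off the axis. As $\Phi$ commutes with the orthogonal maps fixing $E$, its differential at such a point maps $\Pi^\perp$ onto $\Pi^\perp$. It also maps $\Pi$ onto $\Pi$, so it is again invertible.
\QED

\section{Special cases}\label{s-examples}

\begin{example}{\bf Odd-dimensional spheres.}
Let $N=S^{2k+1}\subset\C^{k+1}$, $k\ge1$, with the round metric and $E(x)=ix$. Put $a=\la ix,\dot x\ra$, using the real scalar product. Equation \eqref{eq-Killing} becomes
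\[
\ddot x=-|\dot x|^2x+2a(i\dot x+ax)+\Lambda\big(|\dot x|^2ix-a\dot x\big).
\]
In this case $\Psi_x(zE+h)=e^{iz}\big(x\cos|h|+\frac{h}{|h|}\sin|h|\big)$, which is a local diffeomorphism for $|h|<\pi/2$. So for every $\Lambda\ge2$ this polynomial system defines a complete $U(k+1)$-invariant affine connection without conjugate points.

Theorem \ref{thm3} also applies to $B\times S^{2k+1}$ for any closed manifold $B$. In particular, $S^{m-3}\times S^3$ is a simply connected example in each dimension $m\ge5$. Taking $k$ large, we see that the homotopy groups of any closed manifold are realized, up to any prescribed degree, by a closed manifold with a complete connection without conjugate points.
\end{example}

\begin{example}{\bf Mechanical control systems.}
Consider a fully actuated mechanical system without potential or other uncontrolled forces (cf.\ \cite[Example 5.2]{JK2}). It can be written as
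\[
\nabla_{\dot x}\dot x=u,\qquad u\in T_xN,
\]
where $\nabla$ is the Levi-Civita connection of the kinetic energy. Two affine sprays differ by a force quadratic in the velocity. Hence, if the configuration space is a closed orientable 3-manifold, Theorem \ref{thm1} provides a quadratic feedback $u=u(x,\dot x)$ after which no nonconstant motion has a conjugate point. This applies, for instance, to a rigid body with an arbitrary inertia tensor, where $N=SO(3)$. Passing to the reparametrization with constant kinetic energy, we get a feedback which is homogeneous of degree two and does no work. By Proposition \ref{p-Lyapunov}, in both cases conjugate points remain absent under $C^1$-small errors in the feedback which are homogeneous of degree two.
\end{example}

\begin{example}\label{ex-left}{\bf A left-invariant frame.}
The estimate \eqref{eq-Keps} holds for the spray \eqref{eq-spray} built from any frame. We show that the absence of conjugate points does depend on the frame.

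Take $N=S^3$ and a left-invariant frame with $[E_i,E_j]=E_k$ for cyclic $(i,j,k)$. Consider a trajectory with $v\equiv e_3$ and the Jacobi fields with $y_3=w_3=0$. In the complex variables $y=y_1+iy_2$ and $w=w_1+iw_2$, equations \eqref{eq-Jacobi} read
\[
\dot y=w-i\e y,\qquad \dot w=2i\bar w.
\]
The solutions with $y(0)=0$ are the real linear combinations of
\[
y_+=(1+i)\,\frac{e^{2t}-e^{-i\e t}}{2+i\e},\qquad y_-=(1-i)\,\frac{e^{-i\e t}-e^{-2t}}{2-i\e}.
\]
As $t\to\infty$, the argument of $y_+$ converges and the argument of $y_-$ tends to $-\infty$. So $y_+(t)$ and $y_-(t)$ are linearly dependent over $\R$ for infinitely many $t$. All these times are conjugate, and this happens for every $\e>0$.

Along this trajectory $Ke_3=0$ and $K$ preserves $e_3^\perp$, where it equals $-I+O(\e)$. Thus $g(K\xi,\xi)\le0$ for all $\xi$ when $\e$ is small. This shows that the invariance of the metric cannot be dropped from \cite[Theorem 3.3]{JK2}. The conjugate points come from the rotation of the normal plane by the flow of $E_3$, which is what Lemma \ref{lem-frame} rules out.
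\end{example}

\end{document}
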